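# How Long Must Documents Be for Prior-Robust Text Analysis?

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Bayes methods for topic models report the range of a functional over all nonnegative factorizations of the term-document probability matrix. Their large-sample justification lets every document grow without bound. We ask whether many short documents can replace long ones, and show that in the worst case they cannot.

For every $\delta\in(0,1/2)$ and all large $K$, we construct $K$ linearly dependent topics and two populations whose documents have the same distribution at every length up to $K^{1-\delta}$. Given the topics, any shares that reproduce a document's term probabilities, up to a tolerance depending only on $\delta$, have a Herfindahl index of at most $0.01$ in one population and at least $0.95$ in the other. At these lengths no procedure uniformly approximates the identified set of every Lipschitz functional, however large the corpus. Order $K$ words per document suffice when there are at least as many documents as terms.

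We also consider a fixed length $N\ge2$ and continuous functionals of the topics and the document distribution. Unless $K=2$ and $N$ is odd, no prior on the term-document matrix makes the robust range asymptotically contain the true value of all of them. For two terms, two topics and odd $N$, we construct such a prior.

## 1 Introduction

This paper concerns the topic model behind the Latent Dirichlet Allocation (LDA) of Blei, Ng and Jordan (2003). A corpus has $D$ documents, written in a vocabulary of $V$ terms. The term probabilities of the documents form a matrix $P=B\Theta$, where $B$ holds $K$ topics and $\Theta$ holds the documents' topic shares.

Ke, Montiel Olea and Nesbit (2024), henceforth KMN, observe that $P$ does not determine $(B,\Theta)$. Following Giacomini and Kitagawa (2021), they keep a single prior on $P$ and optimize the functional of interest over all factorizations of each posterior draw. Their asymptotic analysis fixes $V$, $K$ and $D$ and sends the document length to infinity. They leave open the role of the prior on $P$, which they note is important when documents are short.

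The question matters in practice. Hansen, McMahon and Prat (2018) fit 40 topics to individual interjections in monetary policy meetings, whereas KMN merge the interjections into whole meetings. One might hope that the choice is harmless. The object of interest is a feature of the entire corpus, and errors in individual columns of $P$ might average out.

Our first and main result (Theorem 1) shows that they need not. We exhibit one topic matrix and two populations of documents. In the first, attention is spread over many topics. In the second, a single topic takes almost all of it. Given the topics, $P$ reveals which description is right, and it still does so after a perturbation whose size does not shrink with $K$. Yet infinitely many documents of $K^{1-\delta}$ words carry no information on the matter. The topics are linearly dependent, so this is a worst-case statement over the unrestricted parameter space that KMN use.

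Our second result (Theorem 2) asks whether a better prior on $P$ could protect the robust range at a fixed document length $N\ge2$. If $K\ge3$ or $N$ is even, then under every prior there are a topic model and a functional for which the range, and the robust credible interval, miss the truth by a fixed margin. With two terms, two topics and odd $N$, a suitable prior exists. The exception comes from Gauss quadrature.

Our third result (Theorem 3) allows an error $\varepsilon$ and any procedure. For small $\varepsilon$, large $K$ and $V\ge K$, the document length needed to approximate identified sets from an arbitrarily large corpus lies between

$$K^{1-C/\log(1/\varepsilon)}\qquad\text{and}\qquad 192K/\varepsilon^2,$$

where $C$ is a universal constant. Thus no power of $K$ below one is enough for every accuracy. The upper bound is attained by simply estimating $P$.

OVERVIEW OF THE CONSTRUCTION: Each document is produced by passing one hidden bit through several layers of random encoders. The final string determines which terms the document may use. A document of $N$ words reveals at most $N$ letters of that string, and the encoders are wired so that any $K^{1-\delta}$ letters are independent of the bit. The topics are designed so that writing the document as a nonnegative mixture of them undoes the encoding, even in the presence of error.

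Very short documents are known to suffice under additional restrictions. Two words are enough with anchor words (Arora, Ge and Moitra, 2012), and three with Dirichlet shares and independent topics (Anandkumar et al., 2012). With Dirichlet shares and arbitrary topics, exact identification takes about $2K$ words (Do et al., 2025; Nguyen and Ho, 2026). The same is true when every document has one topic (Rabani, Schulman and Swamy, 2014).

The lower bounds of Rabani, Schulman and Swamy and of Nguyen and Ho place all topics on a line. There, populations that agree at length $N$ are within $O(1/N)$ of each other in transportation distance, so the ambiguity is negligible long before $N$ reaches $K$. This last fact is in Li et al. (2015), who also learn arbitrary mixtures from documents of length polynomial in $K/\varepsilon$. We know of no earlier nearly linear lower bound for approximating the identified set to a fixed accuracy.

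Our construction borrows from complexity theory:

- Lemma 1 is a variant of the dual polynomial of Špalek (2008).
- Representing bits by counts with small mean, writing the counts as a list, and iterating is the idea of Bun and Thaler (2017). It was developed by Bun, Kothari and Thaler (2018) and Sherstov and Wu (2019).
- The reading of such bounds as secret sharing is due to Bogdanov et al. (2016).
- Wiring layers through expanding graphs follows the spirit of Spielman (1996).

In the first three items the secret is recovered by Boolean circuits. We need to recover it with a nonnegative linear system that has nearly linear size and tolerates a constant $\ell_1$ error.

Section 2 sets out the model, and Section 3 states the main theorem. Section 4 draws the consequences for robust Bayesian analysis. Section 5 gives the procedure behind the upper bound, Section 6 works through an example, and Section 7 closes. All proofs are in the Appendix.

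## 2 Statistical Model

Write $\Delta^{k-1}$ for the probability simplex in $\mathbb R^k$ and $S_{a,b}$ for the $a\times b$ column stochastic matrices. The parameters are

$$B=(\beta_1,\dots,\beta_K)\in S_{V,K},\qquad \Theta=(\theta_1,\dots,\theta_D)\in S_{K,D}.$$

Document $d$ consists of $N$ independent draws from $p_d=B\theta_d$, and documents are independent. We set $P=B\Theta$ and let $\widehat P$ be the matrix of observed term frequencies. The Herfindahl index of a share vector $\theta$ is $h(\theta)=\sum_k\theta(k)^2$.

A *population* $(B,H)$ generates a corpus by drawing the $\theta_d$ independently from $H$. If $G$ is the resulting distribution of $p_d$, the distribution of a document is the tensor

$$M_N(G)=\int p^{\otimes N}\,dG(p).$$

It determines the integral of every polynomial of degree at most $N$. We write $G_P$ for the empirical distribution of the columns of $P$.

A pair $(B,\Theta)$ is an *$\varepsilon$-factorization* of $P$ if

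$$\frac1D\sum_{d=1}^D\|B\theta_d-p_d\|_1\le\varepsilon .$$

For a functional $\lambda(B,\Theta)$, let $\Lambda_\varepsilon(P)$ be the smallest closed interval containing its values over all $\varepsilon$-factorizations. Then $\Lambda_0(P)=[\underline\lambda(P),\overline\lambda(P)]$ is the identified interval studied by KMN. When we say that the topics are known, $B$ is held fixed in this definition.

We compare topic matrices through

$$d(B,B')=\min_\sigma\max_k\|\beta_k-\beta'_{\sigma(k)}\|_1,$$

where $\sigma$ ranges over permutations.

## 3 Identification

The matrix $P$ is identified for any $N$, in the sense that different matrices give different distributions of the data. But each new document brings a new column, as in Neyman and Scott (1948). What a large corpus reveals is $M_N(G)$. The following theorem shows how much can be lost.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\delta\in(0,1/2)$ and $\varepsilon=e^{-C/\delta}$. For all sufficiently large $K$ and all $V\ge K$, there are $B\in S_{V,K}$ and finitely supported distributions $H_0,H_1$ on $\Delta^{K-1}$ such that:*

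*(i) For every $N\le K^{1-\delta}$, documents of $N$ words have the same distribution under $(B,H_0)$ and $(B,H_1)$.*

*(ii) If $\theta$ is in the support of $H_0$, then $\theta(1)=0$, and every $\theta'\in\Delta^{K-1}$ with $\|B\theta'-B\theta\|_1\le\varepsilon$ has $h(\theta')\le0.01$.*

*(iii) If $\theta$ is in the support of $H_1$, then every $\theta'\in\Delta^{K-1}$ with $\|B\theta'-B\theta\|_1\le\varepsilon$ has $\theta'(1)\ge0.98$, and hence $h(\theta')\ge0.95$.*

*Proof.* See Appendix A.1. ∎

To interpret the theorem, let the documents before a policy change come from $H_0$ and those after it from $H_1$. A researcher who knew $B$ and $P$ would find that topic concentration rose from almost zero to almost one. The finding would survive any choice of shares consistent with $P$, and an error of size $\varepsilon$ in every column. Exchanging the two populations reverses the finding and leaves the distribution of the corpus unchanged.

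It is easy to hide *which documents occur*. Let each document select one term from each of $K/2$ pairs, either uniformly or according to a code with large dual distance. But the same topics then explain both populations, with the same Herfindahl index. Theorem 1 hides a convex property: whether the documents are close to the convex hull of topics $2,\dots,K$.

Linear dependence is essential for exact equality in (i). If $B$ had a left inverse, the mean Herfindahl index would be a second moment of $p$, and two words would reveal it. In a finite corpus, near dependence has the same effect as dependence, as we explain after Theorem 3.

## 4 Prior-Robust Bayesian Analysis

### 4.1 Choice of the Prior on $P$

Given a prior on $P$, KMN report the *range of posterior means*, whose endpoints are the posterior means of $\underline\lambda(P)$ and $\overline\lambda(P)$. Their *robust credible interval* runs from the posterior $\alpha/2$ quantile of $\underline\lambda(P)$ to the posterior $1-\alpha/2$ quantile of $\overline\lambda(P)$.

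Fix $V$, $K$ and $N$, and let $D$ grow. We restrict attention to functionals

$$\lambda(B,\Theta)=\varphi\big(B,M_N(G_{B\Theta})\big),\tag{1}$$

with $\varphi$ continuous and invariant to permutations of the topics. Apart from $B$, these involve only a quantity that a large corpus reveals.

Call a sequence of priors on $P$, one for each $D$, *safe* if the distance from the true $\lambda(B,\Theta)$ to the range of posterior means tends to zero in probability, for every population and every functional of the form (1). Safety does not ask the range to be narrow.

**Theorem 2.** *Let $N\ge2$ and $V\ge K\ge2$.*

*(i) If $K\ge3$ or $N$ is even, no sequence of priors is safe. More precisely, for any $\alpha,\eta\in(0,1)$ there are $\kappa>0$ and a finite list of populations, each with a functional of the form (1), with the following property. For all large $D$ and every prior on $P$, there is a member of the list under which, with probability at least $1-\eta$, both the range of posterior means and the robust credible interval lie at least $\kappa$ above the true value.*

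*(ii) If $V=K=2$ and $N$ is odd, a safe sequence of priors exists.*

*Proof.* See Appendix A.2. ∎

The reason is that a draw of $P$ commits to one distribution of term probabilities, while the data fix only its first $N$ moments. The commitment is harmless if one distribution with those moments fits inside every topic simplex that supports any of them. On a line with $N$ odd, Gauss quadrature supplies such a distribution. In the other cases none need exist.

### 4.2 Approximation to the Identified Set

Theorem 2 suggests allowing some error. Say that a data-dependent interval $I$ is *$\varepsilon$-accurate* for $\lambda$ if, at every parameter value and with probability at least $3/4$,

$$\Lambda_0(P)\subseteq I+[-\varepsilon,\varepsilon]\qquad\text{and}\qquad I\subseteq\Lambda_\varepsilon(P)+[-\varepsilon,\varepsilon].$$

Such an interval accounts for all exact factorizations, and it reports nothing that an approximate factorization could not support. It is not required to detect a few unusual documents.

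**Theorem 3.** *(i) If $D\ge V\ge2$ and $N\ge192K/\varepsilon^2$, every functional has an $\varepsilon$-accurate interval, whether or not the topics are known.*

*(ii) There is a universal $C$ with the following property. Let $\delta\in(0,1/2)$, $\varepsilon=e^{-C/\delta}$, $K$ sufficiently large, $V\ge K$ and $N\le K^{1-\delta}$. There is $B^-\in S_{V,K}$ such that, for every $D$, no interval is $\varepsilon$-accurate for $\lambda=d(B,B^-)$. There is also a topic matrix such that, when it is known, no interval is $\varepsilon$-accurate for $\lambda=D^{-1}\sum_dh(\theta_d)$, again for every $D$.*

*Proof.* See Appendix A.3. ∎

Part (ii) covers both algorithms of KMN, under any prior, as well as every frequentist method. For each $D$, it remains true if accuracy is required only when the true topics are strictly positive and linearly independent. The proof uses topics that are very close to dependent, and we claim nothing for uniformly well-conditioned topics.

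## 5 An Algorithm for Documents of Order $K$ Words

For a $V\times D$ matrix $Z$ with columns $Z_d$, define

$$\|Z\|_*=\max_{f\in\{-1,1\}^V}\Big(\frac1D\sum_d(f^\top Z_d)^2\Big)^{1/2}.$$

**Algorithm 1.**

1. Set $r_\alpha=\sqrt{8\log(2^V5^D/\alpha)/(ND)}$.
2. Form the set of all $(B,\Theta)$ with $\|B\Theta-\widehat P\|_*\le r_\alpha$. If the topics are known, hold $B$ fixed.
3. Report the smallest closed interval $I$ containing the values of $\lambda$ on this set.

Appendix A.3 shows that, with probability at least $1-\alpha$ and simultaneously for all functionals,

$$\Lambda_0(P)\subseteq I\subseteq\Lambda_\varepsilon(P),\qquad \varepsilon=8\sqrt{\frac{K\log(2^V5^D/\alpha)}{ND}}.\tag{2}$$

The argument uses standard concentration tools. Its purpose is to show that the exponent in Theorem 1 cannot exceed one. We make no claim about computing time.

## 6 Illustrative Example

Take $V=K=2$ and $N=3$, and identify a distribution over terms with the probability of the first term. Let the true topics be $1/2\pm1/\sqrt{12}$. Each document covers one of them, chosen by a fair coin, so every Herfindahl index equals one.

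These two points have the same first three moments as the uniform distribution. Suppose the prior makes the $p_d$ independent and uniform, as in the example of KMN. This prior predicts the data perfectly. As $D$ grows, the columns of a posterior draw fill $[0,1]$, so all its factorizations have topics near $0$ and $1$. The robust range for the average index shrinks to the single point $2/3$.

Under the prior of Theorem 2(ii), each draw of $P$ has only two distinct columns, and they converge to the true topics. Taking them as the topics gives an index of one, so the range contains the truth.

Now shorten the documents to $N=2$. For each $u\in[1/6,1/2]$, some distribution on the two points $1/2-u$ and $1/2+1/(12u)$ has mean $1/2$ and variance $1/12$. All these populations generate the same data. Each is the only distribution with these moments on the interval between its two points. A prior may favor one of them, but no draw with the right moments can accommodate two.

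## 7 Conclusion

Robustness to the factorization of $P$ is informative only when documents are long enough to reveal the relevant features of $P$. Over the unrestricted parameter space, this takes nearly as many words per document as there are topics. Neither a larger corpus nor a different prior removes the requirement.

Two questions remain open. For a fixed $\varepsilon$, our bounds leave a gap between $K^{1-C/\log(1/\varepsilon)}$ and $K$. Also, our lower bound for the Herfindahl index holds the topics fixed. With unknown topics, we prove it for a functional of $B$.

## References

**Anandkumar, A., D. Foster, D. Hsu, S. Kakade, and Y.-K. Liu.** 2012. "A Spectral Algorithm for Latent Dirichlet Allocation." *Advances in Neural Information Processing Systems* 25.

**Arora, S., R. Ge, and A. Moitra.** 2012. "Learning Topic Models – Going Beyond SVD." *FOCS*.

**Blei, D., A. Ng, and M. Jordan.** 2003. "Latent Dirichlet Allocation." *Journal of Machine Learning Research*, 3: 993–1022.

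**Bogdanov, A., Y. Ishai, E. Viola, and C. Williamson.** 2016. "Bounded Indistinguishability and the Complexity of Recovering Secrets." *CRYPTO*.

**Bun, M., R. Kothari, and J. Thaler.** 2018. "The Polynomial Method Strikes Back: Tight Quantum Query Bounds via Dual Polynomials." *STOC*.

**Bun, M., and J. Thaler.** 2017. "A Nearly Optimal Lower Bound on the Approximate Degree of AC⁰." *FOCS*.

**Do, D., S. Chakraborty, J. Terhorst, and X. Nguyen.** 2025. "Dirichlet Moment Tensors and the Correspondence between Admixture and Mixture of Product Models." arXiv:2509.25441.

**Giacomini, R., and T. Kitagawa.** 2021. "Robust Bayesian Inference for Set-Identified Models." *Econometrica*, 89(4): 1519–1556.

**Hansen, S., M. McMahon, and A. Prat.** 2018. "Transparency and Deliberation Within the FOMC: A Computational Linguistics Approach." *Quarterly Journal of Economics*, 133(2): 801–870.

**Karlin, S., and W. Studden.** 1966. *Tchebycheff Systems.* Interscience.

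**Ke, S., J. L. Montiel Olea, and J. Nesbit.** 2024. "Robust Machine Learning Algorithms for Text Analysis." *Quantitative Economics*, 15(4).

**Li, J., Y. Rabani, L. Schulman, and C. Swamy.** 2015. "Learning Arbitrary Statistical Mixtures of Discrete Distributions." *STOC*.

**Neyman, J., and E. Scott.** 1948. "Consistent Estimates Based on Partially Consistent Observations." *Econometrica*, 16(1): 1–32.

**Nguyen, V., and N. Ho.** 2026. "The Geometry of Identifiability and Recovery in Categorical Admixture Models." arXiv:2612.41741.

**Rabani, Y., L. Schulman, and C. Swamy.** 2014. "Learning Mixtures of Arbitrary Distributions over Large Discrete Domains." *ITCS*.

**Sherstov, A., and P. Wu.** 2019. "Near-Optimal Lower Bounds on the Threshold Degree and Sign-Rank of AC⁰." *STOC*.

**Špalek, R.** 2008. "A Dual Polynomial for OR." arXiv:0803.4516.

**Spielman, D.** 1996. "Linear-Time Encodable and Decodable Error-Correcting Codes." *IEEE Transactions on Information Theory*, 42(6): 1723–1731.

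## A Appendix

### A.1 Proof of Theorem 1

The proof has five steps. The first three build the encoding, the fourth turns it into a topic model, and the fifth establishes stability.

**STEP 1: Two distributions of counts.**

**Lemma 1.** *There are a universal constant $\mu$ and a universal positive integer $\omega$ such that, for every integer $m\ge2$, there are distributions $\nu_0,\nu_1$ on $\{0,1,\dots,m^\omega\}$ with the same first $m$ moments, mean at most $\mu$, $\nu_0(0)\ge0.99$ and $\nu_1(0)=0$.*

*Proof.* Let $Y=\{0,1,2\}\cup\{j^2+2:1\le j\le m\}$ and

$$c_y=\frac{(m!)^2}{\prod_{y'\in Y\setminus\{y\}}(y-y')}.$$

Up to scale these are the coefficients of a divided difference on $m+3$ nodes. Hence $\sum_yc_yy^i=0$ for $0\le i\le m$.

We have $|c_0|=\frac12\prod_{j\le m}(1+2/j^2)^{-1}\ge\frac12e^{-\pi^2/3}$, and $|c_0|,|c_1|,|c_2|\le1$. Since $\prod_{i\le m,\,i\ne j}|j^2-i^2|=(m+j)!(m-j)!/(2j^2)$,

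$$|c_{j^2+2}|=\frac{2(m!)^2}{(m+j)!\,(m-j)!\,(j^2+1)(j^2+2)}\le\frac2{(j^2+1)(j^2+2)}.$$

Thus $\sum_y(1+y)|c_y|$ is bounded uniformly in $m$.

Split the $c_y$ by sign. The two parts have equal total mass, at least $|c_0|$. Normalizing them gives two distributions with the same first $m$ moments and uniformly bounded mean. One gives zero a probability of at least a universal $c>0$, and the other gives it none.

Replace each distribution by that of a product of $i_0$ independent draws from it, where $(1-c)^{i_0}\le0.01$. The moments still agree and the mean stays bounded. Since $m^2+2\le m^3$, we may take $\omega=3i_0$. ∎

**STEP 2: A single encoder.**

Let $Q$ be a large integer, and set

$$m=\lfloor Q^{1/(4\omega)}\rfloor,\qquad b=\lceil20\log Q\rceil,\qquad R=\lceil4\mu+4\rceil,\qquad T=RbQ.$$

Write $[n]=\{1,\dots,n\}$. A *cell* is a pair $(i,j)\in[Q]\times[2b]$. The alphabet $\Sigma$ consists of the cells and one blank.

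Assign to each letter $v\in\Sigma$ a set $A_v\subset[2b]$ so that

$$|A_v|=b,\qquad|A_v\setminus A_{v'}|\ge b/4\quad\text{for }v\ne v'.\tag{3}$$

This is possible for large $Q$. Let each $A_v$ contain one random element from each pair $\{2i-1,2i\}$. A given pair of letters then violates (3) with probability at most $e^{-b/8}\le Q^{-5/2}$, and there are at most $(2bQ+1)^2$ pairs.

**Lemma 2.** *Let $\eta_Q=e^{-b/200}+Q^{-1/4}$. For large $Q$ there is a random map from $\Sigma^Q$ to $\Sigma^T$, called a gate, with the following properties for every input $x$.*

*(a) Every cell $(i,j)$ with $j\in A_{x_i}$ always occurs in the output.*

*(b) In every output, for all but $\eta_QQ$ indices $i$, at most $b/8$ cells $(i,j)$ with $j\notin A_{x_i}$ occur.*

*(c) The joint distribution of any $m$ output coordinates does not depend on $x$.*

*Proof.* Choose a prime $\ell\in[2bQ,4bQ]$ and identify the cells with distinct elements of the field $\mathbb F_\ell=\{0,\dots,\ell-1\}$. Let $F_0,F_1$ be the quantile functions of $\nu_0,\nu_1$ on $(0,1]$. For $y\in\mathbb F_\ell$, put

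$$g(y)=F_0\big(\tfrac{y+1}\ell\big)+F_1\big(\tfrac{y+1}\ell\big),$$

and call $y$ *leaky* if $F_0((y+1)/\ell)>0$. For uniform $y$ and large $Q$, we have $\mathbb Eg(y)\le2\mu+2m^\omega/\ell\le2\mu+1$, and $y$ is leaky with probability at most $0.02$.

Call an array $(y_c)$ indexed by cells *regular* if:

- $\sum_cg(y_c)\le T$; and
- all but $\eta_QQ$ indices $i$ have at most $b/8$ leaky entries $y_{(i,j)}$.

Suppose the entries are independent and uniform, and apply Hoeffding's inequality. Since $0\le g\le2Q^{1/4}$, the first condition fails with probability at most $e^{-\sqrt Q}$. A given index has more than $b/8$ leaky entries with probability at most $e^{-b/200}$. So the second condition fails with probability at most $e^{-2\sqrt Q}$.

There are $\ell^m$ polynomials $f$ of degree less than $m$ over $\mathbb F_\ell$, and $2\ell^me^{-\sqrt Q}<1$ for large $Q$. A union bound therefore gives a fixed array $(a_c)$ such that $(a_c+f(c))_c$ is regular for *every* such $f$.

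The gate works as follows. Draw $f$ uniformly and set $y_c=a_c+f(c)$. Let $U_c=(y_c+\xi_c)/\ell$, where the $\xi_c$ are independent and uniform on $(0,1]$. The $U_c$ are uniform, and any $m$ of them are independent. Give the cell $c=(i,j)$ the count $F_1(U_c)$ if $j\in A_{x_i}$, and $F_0(U_c)$ otherwise. By regularity the counts sum to at most $T$. List each cell as many times as its count, pad with blanks to length $T$, and shuffle uniformly.

Property (a) holds because $F_1\ge1$. Property (b) holds because a cell with $j\notin A_{x_i}$ can occur only if $y_c$ is leaky.

For (c), condition on the counts. The probability that $m$ given coordinates show given letters is a product of falling factorials of the counts, including the number of blanks, divided by $T(T-1)\cdots(T-m+1)$. This is a polynomial of degree at most $m$ in the cell counts. Each monomial involves at most $m$ cells, so its expectation is a product of moments of order at most $m$. By Lemma 1, these do not depend on $x$. ∎

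**STEP 3: Layers of encoders.**

Set

$$r=\lceil5/\delta\rceil,\qquad L=10\omega r,\qquad n_l=Q^r(Rb)^l,\qquad N_0=Q^{r-3}.$$

From now on $Q$ is large given $\delta$. *Level* $l\in\{0,\dots,L\}$ has $n_l$ positions, each holding a letter. *Layer* $l\ge1$ has $n_{l-1}/Q$ independent gates. They read disjoint groups of $Q$ positions of level $l-1$, and they write disjoint groups of $T$ positions of level $l$.

We claim that the groups can be chosen so that, for $1\le l<L$:

> (E) For every set $\mathcal A$ of at most $N_0$ gates in layer $l+1$, at most $|\mathcal A|/\sqrt m$ gates in layer $l$ have more than $m$ outputs read by $\mathcal A$.

Assign the $n=n_l$ positions to the gates of layer $l+1$ uniformly at random. If (E) fails, there are a set $\mathcal A$ and a set $\mathcal A'$ of $a>|\mathcal A|/\sqrt m$ gates in layer $l$ such that at least $ma$ positions are written by $\mathcal A'$ and read by $\mathcal A$. Since $TQN_0\le n$, this has probability, for fixed sets, at most

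$$\binom{Ta}{ma}\Big(\frac{QN_0}n\Big)^{ma}\le\Big(\frac{eTQN_0}{mn}\Big)^{ma}\le\Big(\frac em\Big)^{ma}.$$

For each $a$ there are at most $n^{2a\sqrt m}$ pairs of sets. Because $\log n=O(\log Q)$ and $m$ grows like a power of $Q$, the sum $\sum_{a\ge1}[n^{2\sqrt m}(e/m)^m]^a$ is below one for large $Q$. Fix a wiring that satisfies (E).

Fix two letters $v_0\ne v_1$. A *run of type* $i\in\{0,1\}$ places $v_i$ in every position of level $0$ and applies the layers. Let $x_s$ be the letter in position $s$.

*Any $N_0$ letters of level $L$ have the same joint distribution under both types.* To see this, mark their positions. Working backwards from layer $L$, call a gate *exposed* if more than $m$ of its outputs are marked, and mark all inputs of exposed gates. Layer $L$ has at most $N_0/m$ exposed gates. By (E), layer $1$ has at most $N_0m^{-L/2}$. This is less than one, since $m\ge Q^{1/(5\omega)}$. So no position of level $0$ is marked.

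By Lemma 2(c) and the independence of the gates, the conditional distribution of the marked letters of level $l$, given level $l-1$, depends only on the marked letters of level $l-1$. Induction on $l$ proves the assertion.

**STEP 4: The topic model.**

Let $\gamma=1/(300L)$. The vocabulary consists of the following weighted terms.

| Term | One for each | Weight |
|---|---|---|
| $s$ | position $s$ of level $0$ | $0.99/n_0$ |
| $s$ | position $s$ of level $l$, $1\le l<L$ | $\gamma/n_l$ |
| $(s,j)^-$ and $(s,j)^+$ | position $s$ of level $l<L$, and $j\in[2b]$ | $\gamma/(2bn_l)$ each |
| $[s,v]$ | position $s$ of level $L$, and $v\in\Sigma$ | $\gamma/n_L$ |

A run $x$ defines a vector $p(x)$. It gives every term its weight, except that $[s,v]$ gets zero when $v\ne x_s$. The entries sum to $0.99+3L\gamma=1$.

For a position $s$ and a letter $v$, define the set of terms

$$W(s,v)=\begin{cases}\{s\}\cup\{(s,j)^-:j\in A_v\}&\text{if $s$ is below level }L,\\ \{[s,v]\}&\text{if $s$ is in level }L.\end{cases}$$

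If $s$ is above level $0$ and $v=(i,j)$ is a cell, put $t(s,v)=(s',j)$, where $s'$ is the $i$th input of the gate that writes $s$.

Each topic is a set of terms. Its *mass* is the total weight of its terms, and it assigns them probabilities proportional to their weights. The topics are:

1. the first topic, which is the union of $W(s,v_1)$ over all $s$ in level $0$;
2. $W(s,v_0)$, for each $s$ in level $0$;
3. $W(s,v)$, for each $s$ above level $0$ and each letter $v$;
4. $W(s,v)\cup\{t(s,v)^+\}$, for each $s$ above level $0$ and each cell $v$;
5. $\{(s,j)^-,(s,j)^+\}$, for each $s$ below level $L$ and each $j\in[2b]$.

The support of $p(x)$ is a disjoint union of topics, chosen as follows.

- At level $0$, use the first topic if the run has type $1$, and the topics in item 2 if it has type $0$.
- For each $(s,j)$ with $j\in A_{x_s}$, Lemma 2(a) gives a position $s'$ with $t(s',x_{s'})=(s,j)$. Take the first such position, and use its topic from item 4 with the letter $x_{s'}$.
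- For every other position $s$ above level $0$, use $W(s,x_s)$.
- For each $(s,j)$ with $j\notin A_{x_s}$, use the topic in item 5.

Giving each selected topic a share equal to its mass yields $\theta(x)\in\Delta^{K-1}$ with $B\theta(x)=p(x)$. Let $H_i$ be the distribution of $\theta(x)$ under type $i$. Under $H_0$ the first topic is never used.

The numbers of terms and of topics are $O(Ln_LbQ)$, which is at most $Q^{r+2}$ for large $Q$. Given $K$, take $Q=\lfloor K^{1/(r+2)}\rfloor$. Reach exactly $K$ topics by repeating one from item 5, and exactly $V$ terms by adding unused ones. Since $5/(r+2)<\delta$, we have $N_0\ge K^{1-\delta}$ for large $K$.

The probability under $p(x)$ of a given string of $N$ words depends on at most $N$ letters of level $L$. Step 3 therefore proves (i).

**STEP 5: Stability.**

Fix a run $x$ and suppose $\|B\theta'-p(x)\|_1\le\varepsilon$. Let $z_k$ be $\theta'(k)$ divided by the mass of topic $k$. For a term $w$, put

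$$e_w=\Big|\sum_{k\ni w}z_k-\mathbf 1\{p(x)_w>0\}\Big|.$$

The weighted sum of the $e_w$ is at most $\varepsilon$. Set $\rho=\varepsilon/\gamma$.

Let $z(s,v)$ be the sum of the $z_k$ over the topics built from $W(s,v)$. In particular, $z(s,v_1)=z_1$ at level $0$. The average coefficient on wrong letters in level $l$ is

$$E_l=\frac1{n_l}\sum_{s\text{ in level }l}\ \sum_{v\ne x_s}z(s,v).$$

The terms $[s,v]$ give $E_L\le\rho$.

Now let $s$ be in level $l<L$. The topics in item 5 contribute equally to $(s,j)^-$ and $(s,j)^+$, so

$$\sum_{v:\,j\in A_v}z(s,v)\ \le\sum_{(s',v):\,t(s',v)=(s,j)}z(s',v)\ +\ e_{(s,j)^-}+e_{(s,j)^+}.\tag{4}$$

Call $(s,j)$ *absent* if it differs from $t(s',x_{s'})$ for every $s'$. For an absent pair, the sum on the right of (4) involves only wrong letters.

By (3) and Lemma 2(b), all but $\eta_Qn_l$ positions $s$ have the following property: for each $v\ne x_s$, at least $b/8$ indices $j\in A_v$ make $(s,j)$ absent. Call these positions *good*. Summing (4) over the absent pairs with $s$ good gives

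$$\frac b8\sum_{s\text{ good}}\ \sum_{v\ne x_s}z(s,v)\le n_{l+1}E_{l+1}+2bn_l\rho .$$

For the remaining positions use $\sum_vz(s,v)\le1+e_s$, together with $\sum_se_s\le n_l\rho$. Since $n_{l+1}=Rbn_l$, we obtain

$$E_l\le8RE_{l+1}+17\rho+\eta_Q,\qquad\text{and hence}\qquad E_0\le(9R)^L(17\rho+\eta_Q).$$

Here $R$ is universal, $L\le60\omega/\delta$, and $\eta_Q\to0$. For a large universal $C$ and large $Q$, it follows that $E_0+\rho\le0.01$.

In a run of type $1$, the terms $s$ of level $0$ give $z_1\ge1-E_0-\rho\ge0.99$. The first topic has mass at least $0.99$, so $\theta'(1)\ge0.98$. This proves (iii).

In a run of type $0$, we have $\theta'(1)\le z_1=E_0\le0.01$. Every other topic has mass at most $2/n_0$. Its share is at most the probability that $B\theta'$ gives to its terms, which is at most $2/n_0+\varepsilon\le0.01$. Thus $h(\theta')\le\max_k\theta'(k)\le0.01$, which proves (ii). ∎

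### A.2 Proof of Theorem 2

The quadrature arguments below are classical; see Karlin and Studden (1966).

**Lemma 3.** *In case (i), there are a tensor $M$ and an infinite family of topic matrices $B_t$ with two properties. Each $\operatorname{conv}B_t$ supports a distribution $G_t$ with $M_N(G_t)=M$. Any $G$ with $M_N(G)=M$ is supported in $\operatorname{conv}B_t$ for at most $N+1$ values of $t$.*

*Proof.* First let $N=2n$ and $V=K=2$. Identify $\Delta^1$ with $[-1,1]$, and let $\psi_n$ be the $n$th Legendre polynomial. For $t$ near zero, $\psi_{n+1}+t\psi_n$ has distinct zeros $y_0<\dots<y_n$ in $(-1,1)$. It is orthogonal to all polynomials of degree below $n$. Hence the interpolatory quadrature $G_t$ on these zeros matches the uniform distribution up to degree $N$. Its weights are positive, being integrals of squared Lagrange polynomials.

Let $B_t$ have topics $y_0$ and $y_n$. The polynomial

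$$(y-y_0)(y_n-y)\prod_{0<i<n}(y-y_i)^2$$

has degree $N$, is nonnegative on $\operatorname{conv}B_t$, and integrates to zero under $G_t$. So a matching distribution on $\operatorname{conv}B_t$ is carried by the $y_i$. Different $t$ give disjoint sets of zeros, because $\psi_n$ and $\psi_{n+1}$ have no common zero.

Next let $N=2n-1\ge3$ and $V=K=3$. Choose an affine coordinate $z\in\mathbb C$ in which $\Delta^2$ contains the disc of radius $2$. For $t\in[0,2\pi)$, let $G_t$ be uniform on the $2n$ points $\exp\{i(t+(2j+1)\pi/(2n))\}$. Then $\int z^a\bar z^{a'}dG_t=\mathbf 1\{a=a'\}$ for $a+a'\le N$, so $M_N(G_t)$ does not depend on $t$.

Put $y=\operatorname{Re}(e^{-it}z)$ and $c=\cos(\pi/(2n))$. Let $B_t$ be the equilateral triangle containing the support of $G_t$ that has one side on $\{y=c\}$ and the other two tangent to the unit circle. Let $T_n$ be the Chebyshev polynomial. Then $T_n(y)^2/(c-y)$ is a polynomial of degree $N$ that is nonnegative on the triangle and vanishes on the support of $G_t$.

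A matching $G$ on the triangle therefore satisfies $T_n(\operatorname{Re}(e^{-it}z))=0$ on its support. Since $\int|z|^2dG=1$, the support contains some $z\ne0$. For this $z$ the equation has at most $2n=N+1$ solutions $t$.

For larger $K$, add terms that are topics by themselves, and mix $G_t$ with point masses on them in fixed proportions. For larger $V$, add unused terms. A matching $G$ has $\int p_v(1-p_v)\,dG=0$ for each added term $v$. It is thus the same mixture of the point masses and of a matching distribution on the original face, to which the previous cases apply. ∎

*Proof of (i).* Choose $J$ members $B_1,\dots,B_J$ of the family, with their populations, and put

$$\lambda_j(B,\Theta)=d(B,B_j)+\|M_N(G_{B\Theta})-M\|_1 .$$

There is $\kappa>0$ such that every $P$, with any number of columns, has $\underline\lambda_j(P)\le4\kappa$ for at most $N+1$ indices $j$. Otherwise, a weak limit of distributions $G_P$ would have moments $M$ and be supported in $N+2$ of the sets $\operatorname{conv}B_j$, contrary to Lemma 3.

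The corpus has the same distribution under all $J$ populations. So, whatever the prior, for some $j$ the posterior probability of $\{\underline\lambda_j(P)\le4\kappa\}$ has expectation at most $(N+1)/J$. By Markov's inequality, this posterior probability is below $\alpha/2$ with probability at least $1-2(N+1)/(\alpha J)$. On that event the robust credible interval starts at $4\kappa$ or higher, and the range of posterior means starts at $2\kappa$ or higher.

Under population $j$, the true value of $\lambda_j$ tends to zero by the law of large numbers. Taking $J\ge4(N+1)/(\alpha\eta)$ proves the quantitative claim. Along any sequence of priors some index $j$ recurs infinitely often, so the sequence is not safe.

*Proof of (ii).* Let $N=2n-1$ and identify $\Delta^1$ with $[0,1]$. For $\xi=(y,w)$ in $\Xi=[0,1]^n\times\Delta^{n-1}$, put

$$G_\xi=\sum_iw_i\delta_{y_i},\qquad I_\xi=[\min_iy_i,\max_iy_i].$$

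The prior draws $\xi$ with density proportional to $\exp(-D^{3/4}|I_\xi|)$, and then draws the $p_d$ independently from $G_\xi$.

Let the true population have topics $B$, distribution of term probabilities $G$, and document distribution $M$. Let $G^*$ be the $n$-point Gauss quadrature of $G$, or $G$ itself if it has at most $n$ support points. Write $y_1^*<\dots<y_k^*$ for its atoms and $I^*=[y_1^*,y_k^*]$.

Every closed interval that supports a distribution with moments $M$ contains $I^*$. Indeed, for $q(y)=\prod_{i>1}(y-y_i^*)^2$, such a distribution has $\int q>0$ and $\int(y-y_1^*)q=0$. So it has a support point at or below $y_1^*$. The upper end is symmetric. In particular, $I^*\subseteq\operatorname{conv}B$.

Let $\mathrm{LR}(\xi)$ be the likelihood ratio of the corpus under $M_N(G_\xi)$ against $M$. The posterior density of $\xi$, relative to the uniform distribution on $\Xi$, is proportional to

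$$\mathrm{LR}(\xi)\exp\{-D^{3/4}(|I_\xi|-|I^*|)\}.$$

Choose $\xi^*$ with $G_{\xi^*}=G^*$ and $I_{\xi^*}=I^*$. The set $(1-1/D)\xi^*+\Xi/D$ has relative volume $D^{-N}$. On it, $\mathrm{LR}\ge(1-1/D)^{(N+1)D}$ and $|I_\xi|\le|I^*|+1/D$. The normalizing constant is therefore at least a positive multiple of $D^{-N}$.

Fix $\kappa>0$. The integral over $\{|I_\xi|\ge|I^*|+\kappa\}$ has expectation at most $e^{-\kappa D^{3/4}}$. Next, if $\widehat M$ is the empirical distribution of the documents,

$$\log\mathrm{LR}(\xi)=D\big[\mathrm{KL}(\widehat M\,\|\,M)-\mathrm{KL}(\widehat M\,\|\,M_N(G_\xi))\big].$$

By Pinsker's inequality, with probability tending to one, $\mathrm{LR}$ is exponentially small in $D$ uniformly on $\{\|M_N(G_\xi)-M\|_1\ge\kappa\}$. Both sets thus have vanishing posterior probability. Compactness of $\Xi$ and the minimality of $I^*$ now give $I_\xi\to I^*$ in posterior probability.

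Given $\xi$ and the corpus, the $p_d$ are independent. The conditional mean of $M_N(G_P)$ is $\sum_c\widehat M(c)\,\mathbb E_\xi[p^{\otimes N}\mid c]$, where $c$ ranges over strings of $N$ words. It lies within $\|\widehat M-M_N(G_\xi)\|_1$ of $M_N(G_\xi)$. Hence $M_N(G_P)\to M$ in posterior probability.

Let $B'$ consist of the endpoints of the smallest interval containing $\operatorname{conv}B$ and $I_\xi$. Then $B'$ factorizes $P$, and $d(B',B)\to0$. Therefore

$$\underline\lambda(P)\le\varphi(B',M_N(G_P))\le\overline\lambda(P),$$

and the middle term tends to $\varphi(B,M)$, as does the true value of $\lambda$. Since $\varphi$ is bounded, taking posterior means proves safety. ∎

### A.3 Proof of Theorem 3

*Proof of (2) and (i).* Fix $f\in\{-1,1\}^V$ and a unit vector $u\in\mathbb R^D$. By Hoeffding's inequality, $f^\top(\widehat P-P)u$ exceeds $t$ with probability at most $e^{-Nt^2/2}$. The unit sphere has a $1/2$-net with at most $5^D$ points. A union bound over $f$ and the net gives $\|\widehat P-P\|_*\le r_\alpha$ with probability at least $1-\alpha$. On this event Algorithm 1 retains every exact factorization.

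For any retained pair, $Z=B\Theta-P$ has $\|Z\|_*\le2r_\alpha$ and rank at most $2K$. Let $\Pi$ be the orthogonal projection onto its row space, $e_d$ the $d$th coordinate vector, and $f_d$ a sign vector with $f_d^\top Z_d=\|Z_d\|_1$. Then

$$\|Z_d\|_1=\langle Z^\top f_d,\Pi e_d\rangle\le\sqrt D\,\|Z\|_*\,\|\Pi e_d\|_2 .$$

Since $\sum_d\|\Pi e_d\|_2^2\le2K$, the Cauchy–Schwarz inequality gives $D^{-1}\sum_d\|Z_d\|_1\le2r_\alpha\sqrt{2K}$. This is (2).

For $\alpha=1/4$ and $D\ge V\ge2$, we have $\log(2^V5^D/\alpha)\le3D$. The error in (2) is then at most $\sqrt{192K/N}$, which proves (i).

*Proof of (ii).* Take $B,H_0,H_1$ from Theorem 1, and write $\varepsilon_0$ for the tolerance there. We may assume $\varepsilon_0\le0.01$. Put $\varepsilon=\varepsilon_0^2$, which amounts to doubling $C$. Every data-dependent interval $I$ has the same distribution under the two populations.

Let $B^-$ be $B$ with its first column replaced by a copy of its second, and let $\lambda=d(\cdot,B^-)$. Under $H_0$, the matrix $B^-$ factorizes $P$, so $0\in\Lambda_0(P)$. Under $H_1$, every column of $P$ is farther than $\varepsilon_0$ from $\operatorname{conv}B^-$, by Theorem 1(iii). Hence every $\varepsilon$-factorization has $\lambda\ge\varepsilon_0-\varepsilon$.

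An accurate interval would satisfy $\inf I\le\varepsilon$ with probability at least $3/4$ under $H_0$. It would satisfy $\inf I\ge\varepsilon_0-2\varepsilon$ with probability at least $3/4$ under $H_1$. These events are disjoint, a contradiction.

Now let $B$ be known and let $\lambda$ be the average Herfindahl index. In an $\varepsilon$-factorization, at most a fraction $\varepsilon_0$ of the columns have an error above $\varepsilon_0$. So under $H_0$ we have $\Lambda_\varepsilon(P)\subseteq[0,0.02]$, while under $H_1$ we have $\Lambda_0(P)\subseteq[0.95,1]$. The same contradiction follows, with $\sup I$ in place of $\inf I$.

Finally, fix $D$ and replace $B$ by $(1-\zeta)B+\zeta B'$, where $B'\in S_{V,K}$ is strictly positive and has full column rank. For all small $\zeta>0$, the new matrix has both properties too. Each topic and each column of $P$ moves by at most $2\zeta$ in $\ell_1$. The distribution of the corpus moves by at most $ND\zeta$ in total variation. Both contradictions above have strict slack, so they persist for small $\zeta$. This proves the remark that follows the theorem. ∎
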